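\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ou}{\overline{u}}
\newcommand{\uu}{\underline{u}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1}: #2\par\smallskip}

\title{On the fattening of minimum eradication times for the SIR model with time-dependent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SIR model with vaccination and time-dependent rates has an upper and a lower minimum eradication time, introduced by Jang and Kim. We ask whether they can differ on an open set of initial data. For given rates, this happens for at most countably many thresholds. It never happens if the recovery rate $\gamma(t)$ is at most the maximal vaccination rate, normalized to $1$. For every constant $\gamma>1$, it happens for some nondecreasing transmission rate $\beta$, and the least rise of $\log\beta$ that allows it is $1/(\sqrt\gamma-1)$ up to absolute constant factors. For analytic periodic $\beta$ and constant $\gamma$, we prove a dichotomy. If $\dot\beta\le\beta$, the two times agree for all data above the threshold. Otherwise, for every large $\gamma$ and a suitable threshold, they differ on an open set by an amount that is bounded below independently of $\gamma$.
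\end{abstract}

\section{Introduction}
This paper concerns the controlled Susceptible-Infectious-Recovered (SIR) system
\begin{equation}\label{eq:sir}
\begin{cases}
\dot S=-\beta(s)SI-\alpha(s)S,\\
\dot I=\beta(s)SI-\gamma(s)I,
\end{cases}
\end{equation}
with transmission rate $\beta$, recovery rate $\gamma$ and vaccination control $0\le\alpha\le1$. Given a threshold $\mu>0$, Jang and Kim \cite{JK} attach two value functions to \eqref{eq:sir}. The lower eradication time $\uu$ is the least time after which one can keep $I\le\mu$. The upper eradication time $\ou$ is the corresponding infimum for $I<\mu$. Along a trajectory, the two requirements give different times when a later wave touches the level $\mu$ without crossing it.

Such a tangency looks like an accident that a small change of the initial data should remove. For a fixed control, this is correct (Remark \ref{rem:fixed}). One may therefore expect that $\uu$ and $\ou$ are just the two values of a single function on its jump set. Our question is whether this is so.
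\begin{center}
\emph{Can $\uu<\ou$ hold on an open set of initial data?}
\end{center}

It can, and the cause is the optimization over controls. The least possible height of a later wave may be the same for all data in an open set. If $\mu$ equals this height, then the tangency occurs for all of these data at once. We determine, up to absolute constant factors, how much the rates have to vary for this to be possible. We also show that it occurs under ordinary seasonal forcing that is steep enough, when recovery is fast.

\subsection{Literature review}
For constant rates, Bolzoni, Bonacini, Soresina and Groppi \cite{BBSG} described the time-optimal controls, and Hynd, Ikpe and Pendleton \cite{HIP} characterized the eradication time by a Hamilton--Jacobi equation. The comparison between the recovery rate and the maximal vaccination rate already appears in \cite[Theorem 4]{BBSG}, as a condition for immediate vaccination to be optimal. Park, Jang and Kim \cite{PJK} recently treated the first hitting time for rates that depend on the state.

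The closest work is \cite{JK}. There, $\ou$ and $\uu$ are shown to be an upper semicontinuous subsolution and a lower semicontinuous supersolution of
\begin{equation}\label{eq:hj}
-\partial_tu+\beta xy\,\partial_xu+x(\partial_xu)_++(\gamma-\beta x)y\,\partial_yu=1.
\end{equation}
Theorem 2 of \cite{JK} states that they agree when $I$ is initially at least $\mu_0$ and $\mu$ is small in terms of $\mu_0$ and the rates. We allow every threshold and do not use that theorem. We know of no earlier result on the size of the set $\{\uu<\ou\}$.

In front propagation, the appearance of an interior in a level set is called fattening. Barles, Soner and Souganidis \cite{BSS} related it to the nonuniqueness of discontinuous solutions. For semicontinuous envelopes of value functions, see Barles and Perthame \cite{BP}.

Several of our tools are borrowed. Describing a reachability problem by level sets of a maximum cost is a standard device \cite{BI,BFZ}, and so is controlling the boundary of a reachable set by an interior geometric condition \cite{CC}. Transmission rates that hold $I$ constant are familiar from problems with hospital capacity constraints \cite{MSW}. We also use the classical arguments of Sturm, Picone and Lyapunov, and a variant of Volterra's first integral. These steps are all proved below in the form that we need.

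\subsection{Notations}
The rates $\beta,\gamma$ are continuous on $[0,\infty)$ and bounded above and below by positive constants. Their suprema are $\overline\beta$ and $\og$. The set $\A$ consists of the measurable controls $\alpha:[0,\infty)\to[0,1]$. A \emph{trajectory} is a positive solution of \eqref{eq:sir} for some $\alpha\in\A$. It passes through the \emph{datum} $p=(x,y,t)$ if $(S,I)(t)=(x,y)$. Unlike \cite{JK}, we do not translate the initial time to $0$.

For $p\in\Omega_\mu:=(0,\infty)\times(\mu,\infty)\times(0,\infty)$ and the trajectory through $p$ with control $\alpha$, let
\begin{align*}
\ou^\alpha(p)&:=\sup\{s\ge t: I(s)\ge\mu\}-t,\\
\uu^\alpha(p)&:=\inf\{s\ge t: I\le\mu\text{ on }[s,\infty)\}-t.
\end{align*}
The value functions are $\ou:=\inf_{\alpha\in\A}\ou^\alpha$ and $\uu:=\inf_{\alpha\in\A}\uu^\alpha$. We put
\[
G_\mu:=\{p\in\Omega_\mu:\uu(p)<\ou(p)\},
\]
and call the threshold $\mu$ \emph{fat} if $G_\mu$ has nonempty interior. The upper and lower semicontinuous envelopes of a function $f$ are $f^*$ and $f_*$. Finally,
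\[
A:=\sup_{0\le s\le s'}\log\frac{\beta(s')/\gamma(s')}{\beta(s)/\gamma(s)}
\]
is the largest rise of $\log(\beta/\gamma)$.

\subsection{Main results}
The first theorem says that $G_\mu$ is very thin unless it has interior.

\begin{thm}\label{thm:structure}
Let $\beta,\gamma$ be any rates as above.
\begin{enumerate}
\item[(i)] If $\mu$ is not fat, then every time slice of $G_\mu$ is covered by countably many Lipschitz curves, and $(\uu)^*=\ou$, $(\ou)_*=\uu$ in $\Omega_\mu$.
\item[(ii)] If $\mu$ is fat, then there are $T<T'$ such that $t+\uu\le T$ and $t+\ou\ge T'$ on a nonempty open subset of $\Omega_\mu$.
\item[(iii)] At most countably many thresholds are fat.
\end{enumerate}
\end{thm}

Together with \cite[Theorem 1]{JK}, this shows that $\ou$ and $\uu$ are the envelopes of one discontinuous viscosity solution of \eqref{eq:hj} exactly when $\mu$ is not fat. The next two theorems tell when fat thresholds can exist.

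\begin{thm}\label{thm:necessary}
If some threshold is fat, then $\og>1$ and
\begin{equation}\label{eq:necessary}
A\ \ge\ \max\left\{\frac4{\sqrt{\og}},\ \frac1{\og(\og-1)}\right\}\ >\ \frac1{3(\sqrt{\og}-1)}.
\end{equation}
In particular, no threshold is fat if $\gamma\le1$, whatever $\beta$ is.
\end{thm}

\begin{thm}\label{thm:example}
Let $\gamma>1$ be constant, and let $\mu>0$.
\begin{enumerate}
\item[(i)] There is a nondecreasing rate $\beta$ with $A<2\pi/(\sqrt\gamma-1)$ for which $\mu$ is fat.
\item[(ii)] For each $D>1$, there is a nondecreasing rate $\beta$, with $A$ depending also on $D$, for which $\uu\le1/D$ and $\ou\ge D$ on a nonempty open subset of $\Omega_\mu$.
\end{enumerate}
\end{thm}

Thus the borderline $\gamma=1$ is exact. The order $1/(\sqrt\gamma-1)$ is correct uniformly in $\gamma\in(1,\infty)$, although we do not claim that the constants $1/3$ and $2\pi$ are optimal.

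The rates in Theorem \ref{thm:example} are designed for the purpose. Our last result concerns a prescribed seasonal rate.

\begin{thm}\label{thm:seasonal}
Let $\beta$ be positive, periodic and real analytic, and let $\gamma$ be constant.
\begin{enumerate}
\item[(i)] If $\dot\beta\le\beta$ everywhere, then $\uu=\ou$ in $\Omega_\mu$ for all $\gamma>0$ and $\mu>0$.
\item[(ii)] Otherwise, there are $\gamma_0,\eta>0$, depending only on $\beta$, with the following property. For every $\gamma\ge\gamma_0$, there is a threshold $\mu_\gamma$ such that
\[
\ou-\uu\ge\eta\quad\text{on a nonempty open subset of }\Omega_{\mu_\gamma}.
\]
As $\gamma\to\infty$, $\mu_\gamma$ tends to a positive local maximum value of $(\dot\beta-\beta)/\beta^2$.
\end{enumerate}
\end{thm}

For $\beta(s)=\beta_0(1+\varepsilon\cos\omega s)$ with $0<\varepsilon<1$, case (ii) holds exactly when $\varepsilon\sqrt{1+\omega^2}>1$. We do not compute $\gamma_0$.

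\subsection*{Organization of the paper.}
Section \ref{sec:structure} expresses $\ou$ and $\uu$ through the least future peak and proves Theorem \ref{thm:structure}. Section \ref{sec:necessary} shows that fattening forces a pair of conjugate times, which leads to Theorem \ref{thm:necessary}. Theorems \ref{thm:example} and \ref{thm:seasonal} are proved in Sections \ref{sec:example} and \ref{sec:seasonal}.

\section{Properties of the set $\{\uu<\ou\}$}\label{sec:structure}

\subsection{Flow of \eqref{eq:sir} and the least future peak}
The sum $N:=S+I$ satisfies $\dot N=-\alpha S-\gamma I$, so $|\dot N|\le\max\{1,\og\}N$. Hence trajectories extend forward and backward to all of $[0,\infty)$. As in \cite[Proposition 1]{JK}, they converge locally uniformly when the data converge and the controls converge weakly$^*$. This follows from the Arzel\`a--Ascoli theorem and uniqueness. We recall that $\A$ is sequentially weak$^*$ compact.

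\begin{lem}\label{lem:tail}
Along every trajectory, $Ie^{\overline\beta S}\to0$ as $s\to\infty$. If $\alpha=1$ on $[R,\infty)$, then $I\le I(R)e^{\overline\beta S(R)}$ on $[R,\infty)$.
\end{lem}
\begin{proof}
Since $N$ is nonincreasing and $\int_0^\infty\gamma I\le N(0)$, the function $I$ is Lipschitz and integrable, and $S$ is bounded. This gives the first claim. For the second, integrate $\dot I/I\le\overline\beta S(R)e^{R-s}$.
\end{proof}

For a datum $p=(x,y,t)$ with $x,y>0$ and for $T\ge t$, define
\[
V_T(p):=\inf_{\alpha\in\A}\ \max_{s\ge T}I(s).
\]

\begin{lem}\label{lem:V}
The infimum is attained, and $V_T(p)$ is continuous in $(T,p)$ and nonincreasing in $T$. For $t\le t'\le T$,
\begin{equation}\label{eq:dpp}
V_T(p)=\min_{\alpha\in\A}V_T\big(S(t'),I(t'),t'\big).
\end{equation}
For $p\in\Omega_\mu$ and $T\ge t$,
\begin{equation}\label{eq:level}
t+\uu(p)\le T\iff V_T(p)\le\mu,\qquad\quad t+\ou(p)\ge T\iff V_T(p)\ge\mu.
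\end{equation}
\end{lem}
\begin{proof}
Let $(T_n,p_n)\to(T,p)$. Pass to a subsequence that realizes $\liminf V_{T_n}(p_n)$ and along which almost optimal controls converge weakly$^*$. The limit trajectory has $I(s)\le\liminf V_{T_n}(p_n)$ for every $s>T$. This proves attainment and lower semicontinuity.

Next, take an optimal control for $V_T(p)$ and a time $R>T$ with $I(R)e^{\overline\beta S(R)}<V_T(p)$. Set the control to $1$ after $R$ and apply it to $p_n$. Uniform convergence on $[0,R]$ and Lemma \ref{lem:tail} give upper semicontinuity.

Monotonicity is clear, and \eqref{eq:dpp} follows by concatenating controls. Finally, $t+\uu\le T$ holds if and only if $V_{T'}\le\mu$ for all $T'>T$. Also, $t+\ou<T$ holds if and only if some control gives $I<\mu$ on $[T,\infty)$. These two facts yield \eqref{eq:level}.
\end{proof}

In particular, \eqref{eq:level} recovers the semicontinuity of $\uu$ and $\ou$ in $\Omega_\mu$.

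\subsection{Reachable sets}
We use the coordinates $(\log S,\log I)\in\R^2$ for states. Along a trajectory with control $\alpha$, the linearized system in the direction of another control $\alpha'$ is
\begin{equation}\label{eq:lin}
\dot w=-\beta Iv-(\alpha'-\alpha),\qquad\dot v=\beta Sw.
\end{equation}
Let $Y(\cdot,\sigma)$ be the solution $(w,v)$ of the homogeneous system ($\alpha'=\alpha$) with $Y(\sigma,\sigma)=(1,0)$. Let $k(\cdot,\sigma)$ be its second component.

\begin{lem}\label{lem:reach}
Let $t,T>0$ be distinct.
\begin{enumerate}
\item[(i)] Suppose that a trajectory with $\alpha\equiv1/2$ passes through $p=(x,y,t)$ and has the state $\zeta$ at time $T$. Then every datum near $p$ lies on a trajectory that has the state $\zeta$ at time $T$.
\item[(ii)] Let $t<T$ and $K\subset\R^2$. Let $B$ be the set of states at time $t$ from which $K$ can be reached at time $T$. Then $\partial B$ is covered by countably many Lipschitz curves.
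\end{enumerate}
\end{lem}
\begin{proof}
Let $\Phi(\zeta,\alpha)$ be the state at time $t$ of the trajectory with control $\alpha$ and state $\zeta$ at time $T$. Its derivative in the direction $\alpha'-\alpha$ is $-\int_T^tY(t,\sigma)(\alpha'-\alpha)(\sigma)\,d\sigma$. By taking for $\alpha'$ the zero control and indicators of short intervals, we see that the span of these derivatives contains $Y(t,\sigma)$ for all $\sigma$ between $t$ and $T$. For $\sigma'\ne\sigma$ close to $\sigma$ we have $k(\sigma',\sigma)\ne0$, so the solutions $Y(\cdot,\sigma)$ and $Y(\cdot,\sigma')$ are independent. The span is therefore $\R^2$. Hence there are $\alpha_1,\alpha_2\in\A$ for which the smooth map
\[
\Psi(e,\zeta'):=\Phi\big(\zeta',\ \alpha+e_1(\alpha_1-\alpha)+e_2(\alpha_2-\alpha)\big)
\]
has an invertible derivative $D_e\Psi(0,\zeta)$.

(i) If $\alpha\equiv1/2$, all small $e\in\R^2$ give admissible controls. Apply the above with $t$ replaced by a time $t'$ strictly between $t$ and $T$. By the inverse function theorem, a neighborhood of the reference state at time $t'$ is joined to $\zeta$ by trajectories. The control $1/2$ joins every datum near $p$ to this neighborhood.

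(ii) By compactness of $\A$, a point of $\partial B$ has the form $\Phi(\zeta,\alpha)$ with $\zeta\in\overline K$. On a small triangle $\Delta=\{e_1,e_2>0,\ e_1+e_2<r\}$, the controls above are admissible and $D_e\Psi(e,\zeta)$ is invertible. Given $e\in\Delta$ and $\zeta'\in K$ close enough to $\zeta$, the implicit function theorem gives $e'\in\Delta$ with $\Psi(e',\zeta')=\Psi(e,\zeta)$. So $\Psi(\Delta,\zeta)\subset B$.

Thus each point of $\partial B$ is the vertex of an open circular sector contained in $B$, and this sector misses $\partial B$. By shrinking the sectors, we may assume that only countably many occur up to translation. Split $\partial B$ into countably many pieces, each with a common sector and with diameter less than its radius. The difference of two points of one piece never points into the sector. So each piece lies on a Lipschitz graph.
\end{proof}

\subsection{The alternative}
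\begin{proof}[Proof of Theorem \ref{thm:structure}]
By \eqref{eq:level}, $G_\mu$ is the union over rational $T<T'$ of the sets
\[
G^{T,T'}:=\{p\in\Omega_\mu:\ t<T,\ V_T(p)=V_{T'}(p)=\mu\}.
\]
Suppose that none of them has interior. Then no time slice of $G^{T,T'}$ has interior in the plane. Indeed, let $p\in U\times\{t\}\subset G^{T,T'}$ with $U$ open. If a datum is close to $p$ and has an earlier initial time, all trajectories through it lie in $U$ at time $t$. By \eqref{eq:dpp}, this open set of data would belong to $G^{T,T'}$.

It follows that the slice of $G^{T,T'}$ at time $t$ lies in $\partial B\cup\partial B'$, where
\[
B=\{V_T(\cdot,\cdot,t)\le\mu\},\qquad B'=\{V_{T'}(\cdot,\cdot,t)<\mu\}.
\]
By \eqref{eq:dpp}, Lemma \ref{lem:reach}(ii) applies to both sets. Hence each slice of $G_\mu$ is covered by countably many Lipschitz curves, and $\mu$ is not fat. This proves the first claim of (i). It also shows that, if $\mu$ is fat, some $G^{T,T'}$ has interior. This gives (ii). It gives (iii) as well, since then $\mu=V_T(p)$ for a rational $T$ and a rational point $p$.

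It remains to identify the envelopes when $\mu$ is not fat. Given $p\in\Omega_\mu$, follow the control $1/2$ forward for a short time and apply Lemma \ref{lem:reach}(i). We obtain data $p_n\notin G_\mu$, reachable from $p$, with $p_n\to p$. By \eqref{eq:dpp} and \eqref{eq:level},
\[
t+\ou(p)\le t_n+\ou(p_n)=t_n+\uu(p_n).
\]
So $\ou\le(\uu)^*$. The reverse inequality holds because $\uu\le\ou$ and $\ou$ is upper semicontinuous. Going backward instead gives $p_n\to p$ with $t_n+\ou(p_n)=t_n+\uu(p_n)\le t+\uu(p)$, and hence $(\ou)_*=\uu$.
\end{proof}

\begin{rem}\label{rem:fixed}
For fixed $\alpha$ and $t$, we have $\uu^\alpha=\ou^\alpha$ for almost every initial state, for every threshold. Indeed, if they differ, then $f:=\max_{[T,T']}I$ equals $\mu$ for some rational $T<T'$. The function $f$ is locally Lipschitz in $(x,y)$. At each point it is touched from below by some $I(s)$, whose gradient is nonzero because the flow is a diffeomorphism. So $\nabla f\ne0$ wherever it exists, and the level sets of $f$ are null.
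\end{rem}

\section{A necessary condition for fattening}\label{sec:necessary}
We deduce Theorem \ref{thm:necessary} from the following proposition.

\begin{prop}\label{prop:conjugate}
If $\mu$ is fat, there are a trajectory and times $a<c\le b$ such that
\begin{enumerate}
\item[(i)] $I\le\mu$ on $[a,b]$, $I(a)=I(b)=\mu$ and $\dot I(a)=\dot I(b)=0$;
\item[(ii)] $\alpha=1$ a.e.\ on $(a,c)$, $k(\cdot,a)>0$ on $(a,c)$ and $k(c,a)=0$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $p$ be an interior point of some $G^{T,T'}$, and take an optimal control $\alpha$ for $V_T(p)$. By Lemma \ref{lem:tail}, we may assume that $\alpha=1$ after a time $R>T'$ with $I(R)e^{\overline\beta S(R)}<\mu$. The contact set
\[
E:=\{s\in[T',R]:I(s)=\mu\}
\]
is compact, and it is nonempty since $V_{T'}(p)=\mu$. As $I$ is $C^1$ and $I\le\mu$ on $[T,\infty)$, we have $\dot I=0$ on $E$.

\step{1}{A measure on the contact set.}
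Consider the solutions $(w,v)$ of \eqref{eq:lin} on $[t,R]$, with arbitrary initial values and arbitrary $\alpha'\in\A$. None of them has $v<0$ on all of $E$. Otherwise, move the initial state by $\varepsilon(w,v)(t)$, and use the control $\alpha+\varepsilon(\alpha'-\alpha)$ until time $R$ and $1$ afterward. This changes $\log I$ by $\varepsilon v+o(\varepsilon)$, uniformly on $[t,R]$. For small $\varepsilon>0$, the new trajectory has $I<\mu$ on $[T',R]$, and also after $R$ by Lemma \ref{lem:tail}. This contradicts $V_{T'}=\mu$ near $p$.

The restrictions $v|_E$ therefore form a convex subset of $C(E)$ that misses the open cone of negative functions. By the Hahn--Banach theorem, there is a probability measure $m$ on $E$ with $\int v\,dm\ge0$ for all these $v$. The homogeneous solutions form a vector space, so equality holds for them. Hence
\begin{equation}\label{eq:P}
P(\sigma):=\int_{\{s>\sigma\}}k(s,\sigma)\,dm(s)=-\int_{\{s<\sigma\}}k(s,\sigma)\,dm(s).
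\end{equation}
For zero initial values, $v(s)=-\int_t^sk(s,\sigma)(\alpha'-\alpha)(\sigma)\,d\sigma$. By Fubini's theorem, $\int_t^RP\,(\alpha'-\alpha)\le0$ for all $\alpha'\in\A$. Thus $\alpha=1$ a.e.\ on $\{P>0\}\cap[t,R]$.

\step{2}{Conjugate times.}
Let $a$ and $b$ be the least and the greatest point of the support of $m$. Then (i) holds. Let $c\in(a,\infty]$ be the first zero of $k(\cdot,a)$ after $a$, and fix $\sigma\in(a,c)$.

Write $(w_1,v_1)=Y(\cdot,\sigma)$ and $(w_2,v_2)=Y(\cdot,a)$. The Wronskian $w_1v_2-w_2v_1$ is constant, equal to $k(\sigma,a)>0$. Its value at $a$ shows that $v_1(a)<0$. Moreover, $v_1/v_2$ is strictly increasing on $(a,c)$ and vanishes at $\sigma$. So $k(s,\sigma)<0$ for $a\le s<\sigma$.

Since $m([a,\sigma))>0$, the second formula in \eqref{eq:P} gives $P>0$ on $(a,c)$. The first gives $P=0$ on $[b,\infty)$. Hence $c\le b$, and (ii) follows.
\end{proof}

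\begin{proof}[Proof of Theorem \ref{thm:necessary}]
Take the trajectory of Proposition \ref{prop:conjugate}, and put
\[
\ell:=c-a,\qquad\Lambda:=\int_a^c\beta I,\qquad\Sigma:=\int_a^c\beta S.
\]
Since $S$ is decreasing and equals $\gamma/\beta$ at $a$ and $b$, we have
\begin{equation}\label{eq:budget}
\ell+\Lambda=\log\frac{S(a)}{S(c)}\le\log\frac{S(a)}{S(b)}\le A,
\qquad
\Sigma=\log\frac{I(c)}\mu+\int_a^c\gamma\le\og\,\ell.
\end{equation}
Let $(w,v)=Y(\cdot,a)$. On $[a,c]$, the function $w$ decreases from $1$ to $w(c)<0$.

\step{1}{Lyapunov's inequality.}
Let $v$ attain its maximum $v_0$ over $[a,c]$ at $s_0$, and split the integral $\Sigma=\Sigma_1+\Sigma_2$ at $s_0$. Then
\[
v_0\le w(a)\Sigma_1,\qquad v_0\le-w(c)\Sigma_2,\qquad w(a)-w(c)\le v_0\Lambda.
\]
So $\Lambda\ge1/\Sigma_1+1/\Sigma_2\ge4/\Sigma$. By \eqref{eq:budget}, $4\le\og\,\ell\Lambda\le\og A^2/4$, that is, $A\ge4/\sqrt{\og}$.

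\step{2}{The role of $\gamma-1$.}
Put $q:=I/N$, $\nu:=qv+(1-q)w$ and $\varphi:=v-w$. The last two are the variations of $\log N$ and $\log(I/S)$. Since $\alpha=1$ on $(a,c)$, we have $\dot q=q(1-q)(\beta N+1-\gamma)$ there. Consequently,
\[
\dot\varphi=\beta N\nu,\qquad\dot\nu=-(\gamma-1)q(1-q)\varphi,\qquad v=\nu+(1-q)\varphi.
\]
As $\nu(a)>0>\nu(c)$, the function $\nu$ has a first zero $c'\in(a,c)$. There $\varphi(c')>0$, because $v(c')>0$. On $[a,c']$, $\varphi$ increases from $-1$, so it has a single zero $a'$.

Let $\nu_0:=\max_{[a',c']}\nu>0$. On $[a',c']$ we have $0\le\varphi\le\nu_0(\Sigma+\Lambda)$. Integrating $\dot\nu$ from a maximum point to $c'$, we find that $\og>1$ and
\[
1\le(\og-1)(\Sigma+\Lambda)\int_a^cq(1-q).
\]
On $(a,c)$ we have $I\le\mu$ and $S\le-\dot N$. Also, $N(c)\ge N(b)>\mu$. Therefore
\[
\int_a^cq(1-q)=\int_a^c\frac{SI}{N^2}\le\mu\int_a^c\frac{-\dot N}{N^2}\le\frac\mu{N(c)}<1.
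\]
Since $\Sigma+\Lambda\le\og A$ by \eqref{eq:budget}, we obtain $\og(\og-1)A\ge1$.

For the last inequality in \eqref{eq:necessary}, let $r=\sqrt{\og}$. The two bounds, multiplied by $r-1$, are $4(r-1)/r$ and $1/(r^2(r+1))$. The first exceeds $1/3$ for $r\ge1.1$, and the second does so for $r\le1.1$.
\end{proof}

\section{Fattening for every constant $\gamma>1$}\label{sec:example}
From here on, $\gamma$ is constant. Where $\beta$ is differentiable, we put
\[
h:=\frac{\dot\beta-\beta}{\beta^2},\qquad X:=\log\frac{\beta S}\gamma,\qquad Z:=\log\frac I\mu.
\]
Then \eqref{eq:sir} becomes
\begin{equation}\label{eq:XZ}
\dot X=\beta(h-I)+1-\alpha,\qquad\dot Z=\gamma(e^X-1).
\end{equation}
Thus $h$ is the level of infection at which the loss of susceptibles, under full vaccination, balances the growth of $\beta$.

\subsection{A plateau that cannot be lowered}
Fix $\gamma>1$ and $\mu>0$. For $B=2\pi/(\sqrt\gamma-1)$, the inequality $\tanh r\ge r/(1+r)$ gives
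\[
(\gamma-1)B\tanh\frac B4\ \ge\ \pi^2\,\frac{2\sqrt\gamma+2}{2\sqrt\gamma-2+\pi}\ >\ \pi^2.
\]
We may therefore fix $B>0$ with
\begin{equation}\label{eq:B}
B<\frac{2\pi}{\sqrt\gamma-1},\qquad(\gamma-1)B\tanh\frac B4>\pi^2.
\end{equation}
Given a parameter $a>0$, let $\theta$ solve $\dot\theta=1+e^\theta$ with $\theta(a)=-B/2$. Let $b>a$ be the time at which $\theta=B/2$, and define
\[
\beta(s):=\mu^{-1}e^{\theta(\min\{s,b\})},\qquad s\ge0.
\]
This rate is continuous, bounded and nondecreasing. It satisfies $A=B/2-\theta(0)$ and $h\equiv\mu$ on $(0,b)$. Changing $a$ only translates the restriction of $\beta$ to $[a,b]$.

For $\alpha\equiv1$, the system \eqref{eq:XZ} has the solution $X=Z=0$ on $[0,b]$, which we call the \emph{plateau}. After time $b$, both $X$ and $I$ decrease. So this trajectory satisfies $I\le\mu$ at all times.

\begin{lem}\label{lem:test}
There is a smooth $\psi$ on $[a,b]$ with $\psi(a)=\psi(b)=0$ and $\int_a^b\dot\psi^2<\int_a^b\gamma\mu\beta\psi^2$.
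\end{lem}
\begin{proof}
The function $n:=1/(1+e^\theta)$ satisfies $\dot n=n-1$ and $\mu\beta n=1-n$. Hence $\ddot n+\mu\beta n=0$. Take $\psi=nf(\theta)$ with $f(\theta)=\cos(\pi\theta/B)$. We integrate by parts and substitute $ds=n\,d\theta$. Since $f$ is even and $n(-\theta)=1-n(\theta)$, we get
\begin{align*}
\int_a^b\big(\dot\psi^2-\gamma\mu\beta\psi^2\big)\,ds
&=\int_{-B/2}^{B/2}\big(n(f')^2-(\gamma-1)n^2(1-n)f^2\big)\,d\theta\\
&=\int_0^{B/2}\big((f')^2-(\gamma-1)n(1-n)f^2\big)\,d\theta.
\end{align*}
On $[0,B/2]$, both $n(1-n)$ and $f^2$ decrease. The first has integral $\frac12\tanh(B/4)$, and the second has mean $\frac12$. By Chebyshev's integral inequality, the last expression is at most $\frac{\pi^2}{4B}-\frac{\gamma-1}4\tanh\frac B4$. This is negative by \eqref{eq:B}.
\end{proof}

\begin{rem}
If $\tau$ is the time left until $\theta$ blows up, the linearization at the plateau is $v''+\gamma(e^\tau-1)^{-1}v=0$. This is the zero-energy Schr\"odinger equation for Hulth\'en's potential \cite{H}, which has a bound state exactly when $\gamma>1$. Lemma \ref{lem:test} is a version of the existence of that bound state on a finite interval.
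\end{rem}

\begin{prop}\label{prop:rigid}
There is $\varepsilon>0$, independent of $a$, such that every trajectory with $X(a)\ge-\varepsilon$ and $Z(a)\ge-\varepsilon$ satisfies $\max_{[a,b]}I\ge\mu$.
\end{prop}
\begin{proof}
Suppose that $Z<0$ on $[a,b]$. For any control, $\dot X\ge\mu\beta(1-e^Z)>0$ there. So $X\ge-\varepsilon$ and $\dot Z\ge-\gamma\varepsilon$, whence $Z\ge-\varepsilon'$ with $\varepsilon':=\varepsilon(1+\gamma(b-a))$. Since $1-e^Z\ge e^Z|Z|$,
\[
\ddot Z=\gamma e^X\dot X\ge e^{-\varepsilon-\varepsilon'}\gamma\mu\beta|Z|\quad\text{a.e.\ on }[a,b].
\]
The Lipschitz function $r:=\dot Z/Z$ therefore satisfies $\dot r+r^2\le-e^{-\varepsilon-\varepsilon'}\gamma\mu\beta$. Hence
\[
0\le\int_a^b(\dot\psi-r\psi)^2=\int_a^b\big(\dot\psi^2+(\dot r+r^2)\psi^2\big)
\le\int_a^b\dot\psi^2-e^{-\varepsilon-\varepsilon'}\int_a^b\gamma\mu\beta\psi^2.
\]
For small $\varepsilon$, this contradicts Lemma \ref{lem:test}.
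\end{proof}

\subsection{The open set of data}
\begin{proof}[Proof of Theorem \ref{thm:example}]
Let $\delta\in(0,a/2)$ be small. Start on the plateau at time $2\delta$ and go backward with $\alpha\equiv1/2$ to time $\delta$. On this arc $\dot X$ is close to $1/2$, so $X<0$ and $Z>0$ on $[\delta,2\delta)$. The datum reached at time $\delta$ thus lies in $\Omega_\mu$. By Lemma \ref{lem:reach}(i), it has an open neighborhood $O_\delta\subset\Omega_\mu\cap\{t<2\delta\}$ from which the plateau can be reached at time $2\delta$. Hence
\[
t+\uu\le2\delta\quad\text{on }O_\delta.
\]
We take these neighborhoods so small that $\sup_{O_\delta}(|X|+|Z|)\to0$ as $\delta\to0$.

(i) On $[0,a]$ we have $\mu\beta\le1$. So the right-hand side of \eqref{eq:XZ} is bounded for $|X|,|Z|\le\varepsilon$, uniformly in $a$ and $\alpha$. If $a$ and then $\delta$ are small, every trajectory from $O_\delta$ has $|X(a)|,|Z(a)|\le\varepsilon$. Proposition \ref{prop:rigid} gives $t+\ou\ge a>2\delta$ on $O_\delta$. Finally, $A\to B$ as $a\to0$, and \eqref{eq:B} gives the bound on $A$.

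(ii) Put $T:=D+1$, and take $a>T$ and $2\delta\le1/D$. Suppose that a trajectory from $O_\delta$ has $Z<0$ on $[T,\infty)$. Since $\dot Z\ge-\gamma$, we have $Z\le\gamma T$ on $[t,T]$. Since $\dot\theta\ge1$, we have $\mu\beta(s)\le e^{s-a}$ for $s\le a$. So $\dot X\ge-e^{\gamma T+s-a}$ on $[t,T]$, while $\dot X\ge0$ on $[T,a]$. Therefore
\[
X\ge-\xi\quad\text{on }[t,a],\qquad\text{where }\xi:=|X(t)|+e^{(\gamma+1)T-a}.
\]
As $Z(t)>0$, this gives $Z(a)\ge-\gamma a\xi$. Choose $a$ large and then $\delta$ small, so that $\gamma a\xi\le\varepsilon$ for all data in $O_\delta$. This contradicts Proposition \ref{prop:rigid}. Hence $t+\ou\ge T$ on $O_\delta$. It follows that $\ou\ge D$ and $\uu\le1/D$ there.
\end{proof}

\section{Seasonal transmission rates}\label{sec:seasonal}
\begin{proof}[Proof of Theorem \ref{thm:seasonal}(i)]
Let $p\in\Omega_\mu$ and $T=t+\uu(p)$. An optimal trajectory for $V_T(p)$ has $I\le\mu$ on $[T,\infty)$. By the minimality of $T$ we have $I(T)=\mu$, and so $X(T)\le0$. Change the control to $1$ after $T$. Since $h\le0$, \eqref{eq:XZ} gives $X<0$, and hence $I<\mu$, on $(T,\infty)$. Thus $t+\ou(p)\le T$.
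\end{proof}

In the rest of the section, $h$ is positive somewhere and $\gamma\ge1$. The threshold $\mu_\gamma$ will be the least height at which trajectories starting near $X=0$, $I=h$ can pass a certain local maximum of $h$. The letter $C$ denotes positive constants that depend only on $\beta$.

\subsection{Choice of the season and an energy}
Let $F(s):=\log\beta(s)-s$, so that $\dot F=\beta h$ and $F\to-\infty$. Take $s_0$ larger than the period with $h(s_0)>0$, and let $t_2>s_0$ be the last maximum point of $F$ on $[s_0,\infty)$. By analyticity, $h$ is strictly decreasing near $t_2$, with $h(t_2)=0$. Let $[t_1,t_2]$ be the largest interval ending at $t_2$ on which $h$ decreases. It is shorter than a period, so $t_1>0$. By analyticity again, $h$ has a strict local maximum $h_1:=h(t_1)>0$ at $t_1$. Since $\dot\beta=\beta+\beta^2h$, we can fix $t_3>t_2$ such that
\begin{equation}\label{eq:after}
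\dot h\le0\ \text{ and }\ \dot\beta\ge0\ \text{ on }[t_1,t_3],\qquad\sup_{s\ge t_3}F(s)<F(t_2).
\end{equation}

Put $g:=\beta(\mu-h)$. For $\mu=h_1$, this analytic function vanishes at $t_1$ and is positive just before $t_1$. So for $T\in(0,t_1)$ close to $t_1$, we have $0<h\le h_1$ on $[T,t_1]$, $0<g(T)<1/2$ and $\dot g(T)<0$. Fix such a $T$, and a level $\lambda>0$ with $\lambda<h(T)<\sqrt{\lambda h_1}$. By continuity, there are $L,\delta,c_0>0$ such that the intervals
\[
J:=[T-L,T+3L]\subset(0,t_1),\qquad M:=[h_1-\delta,h_1+\delta]
\]
have the following properties: $h>0$ on $[T-L,t_1]$, and for all $s\in J$ and $\mu\in M$,
\begin{equation}\label{eq:before}
c_0\le g\le\tfrac12-c_0,\qquad\dot g\le0,\qquad\beta(h-\lambda)\ge c_0,\qquad\beta\big(\sqrt{\lambda\mu}-h\big)\ge c_0.
\end{equation}
None of these choices depends on $\gamma$.

Let $\phi(r):=e^r-1-r\ge0$. Wherever $g>0$, define
\begin{equation}\label{eq:Q}
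Q=Q_\mu:=Z+\frac{\gamma\phi(X)+\beta\mu\phi(Z)}g=\frac{\gamma\phi(X)+\beta(I-\mu-hZ)}g.
\end{equation}
The first expression shows that $Q\le0$ implies $I\le\mu$. The second shows that $Q<0$ when $X=0$ and $I=h\in(0,\mu)$. It also gives
\begin{equation}\label{eq:coercive}
\gamma\phi(X)+e^Z+|Z|\le C(1+Q_+)\qquad\text{for }s\in J,\ \mu\in M.
\end{equation}
By \eqref{eq:XZ}, along any trajectory,
\[
\dot Q=\gamma\phi(X)\frac{d}{ds}\Big(\frac1g\Big)+\mu\phi(Z)\frac{d}{ds}\Big(\frac\beta g\Big)+\frac\gamma g(e^X-1)(1-\alpha).
\]
This identity has three consequences, for $\mu\in M$.
\begin{enumerate}
\item[(Q1)] If $\alpha=1$, then $Q$ is nondecreasing on $J$. Here we use $\dot g\le0$ and $\dot\beta>0$.
\item[(Q2)] If $\alpha=1$ and $\mu>h_1$, then $Q$ is nonincreasing on $[t_1,t_3]$. Here we use \eqref{eq:after}.
\item[(Q3)] For any control, $\log(1+Q_+/\gamma)$ is $C$-Lipschitz on $J$. Indeed, $|e^X-1|\le C(1+\phi(X))$ and \eqref{eq:coercive} give $|\dot Q|\le C(\gamma+Q_+)$.
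\end{enumerate}

The next lemma bounds the depth of a trough of $I$ from both sides.

\begin{lem}\label{lem:trough}
Let $\mu\in M$, and consider any trajectory.
\begin{enumerate}
\item[(i)] If $\sigma\in J$ and $I\le\mu$ on $[\sigma,t_1]$, then $|Z|\le C(1+Q(\sigma)_+)$ on $[\sigma,t_1]$.
\item[(ii)] If $\dot X\ge c>0$ on an interval of length $4l$, then the oscillation of $Z$ on it is at least $\gamma l(1-e^{-cl})$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Choose $c_1,c_2>0$ with $\beta h\ge c_1$ and $\beta\max M\le c_2$ on $[T-L,t_1]$. With $U(Z):=c_2e^Z-c_1Z$, we have $\dot X\ge-U'(Z)$. Consider
\[
H:=\gamma\phi(\min\{X,0\})+U(Z).
\]
Where $X<0$, we have $\dot H=\dot Z\,(\dot X+U'(Z))\le0$. Where $X\ge0$ and $H>U(0)$, we have $U(Z)>U(0)$ and $Z\le0$. Convexity then gives $U'(Z)<0$, so $\dot H=U'(Z)\dot Z\le0$. Hence $c_1|Z|\le H\le\max\{H(\sigma),U(0)\}$ on $[\sigma,t_1]$. Now apply \eqref{eq:coercive} at $\sigma$.

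(ii) According to the sign of $X$ at the midpoint, either $X\ge cl$ on the last quarter of the interval, or $X\le-cl$ on the first. Integrate $\dot Z=\gamma(e^X-1)$ over that quarter.
\end{proof}

\subsection{The threshold $\mu_\gamma$}
Call $\mu\in M$ \emph{feasible} if some trajectory has $Q_\mu(T)\le0$ and $I\le\mu$ on $[T,\infty)$. By \eqref{eq:coercive} and Lemma \ref{lem:V}, the feasible thresholds form a compact set.

\begin{prop}\label{prop:threshold}
For large $\gamma$, there is a least feasible threshold $\mu_\gamma$, and $\mu_\gamma\to h_1$ as $\gamma\to\infty$.
\end{prop}
\begin{proof}
We bound the feasible set from the two sides.

\step{1}{A fixed $\mu\in M$ with $\mu>h_1$ is feasible for large $\gamma$.}
Take $\alpha\equiv1$, $X(T)=0$ and $I(T)=h(T)$, so that $Q(T)<0$. On $[T,t_1]$, let
\[
z:=\log(I/h),\qquad W:=\gamma\phi(X)/\beta+h\phi(z),\qquad\rho:=\max_{[T,t_1]}|X|.
\]
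There $\dot X=-\beta h(e^z-1)$ and $\dot\beta>0$, so
\[
\dot W=-\frac{\dot\beta}{\beta^2}\gamma\phi(X)-\dot hz\le\frac{\dot h}{\beta h}\dot X+\dot h\,\phi(z).
\]
Integrating the first term on the right by parts gives $W(s)\le C\rho+C\int_T^sW$. By Gronwall's inequality, $W\le C\rho$. Since $\phi(\rho)\ge\phi(-\rho)$, it follows that $\gamma\phi(-\rho)\le C\rho$. The function $\phi(-\rho)/\rho$ is positive and increasing for $\rho>0$, so $\rho\to0$ as $\gamma\to\infty$. Hence $W\to0$, that is, $\gamma\phi(X)\to0$ and $I\to h$, uniformly on $[T,t_1]$.

For large $\gamma$, we thus have $I\le\mu$ on $[T,t_1]$ and $Q(t_1)<0$. By (Q2), $Q\le0$ and $I\le\mu$ on $[t_1,t_3]$. At $t_2$, where $h=0$, \eqref{eq:Q} gives $\gamma\phi(X)\le\beta\mu$. So $X(t_2)\to0$. For $s\ge t_3$ and large $\gamma$, \eqref{eq:XZ} and \eqref{eq:after} yield
\[
X(s)\le X(t_2)+F(s)-F(t_2)<0.
\]
Hence $I$ decreases after $t_3$, and $\mu$ is feasible.

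\step{2}{For fixed $\mu'<h_1$ and large $\gamma$, no $\mu\le\mu'$ is feasible.}
A trajectory that makes such a $\mu$ feasible has $|Z|\le C$ on $[T,t_1]$, by Lemma \ref{lem:trough}(i). On a fixed interval ending at $t_1$, it also satisfies $\dot X\ge\beta(h-\mu')\ge c>0$, with $c$ independent of $\gamma$. For large $\gamma$, this contradicts Lemma \ref{lem:trough}(ii).
\end{proof}

The main point is that imposing the constraint $I\le\mu$ slightly later does not allow a lower threshold.

\begin{prop}\label{prop:return}
There is $\kappa>0$, depending only on $\beta$, such that the following holds for all large $\gamma$. Let $\mu\in M$ and $T'\in[T,T+L]$. If a trajectory has $Q_\mu(T')\le\kappa\gamma$ and $I\le\mu$ on $[T',\infty)$, then $\mu$ is feasible.
\end{prop}
\begin{proof}
It suffices to find a time $\sigma\in J':=[T',T+3L]$ with $Q(\sigma)\le0$. Indeed, keep the trajectory after $\sigma$ and continue it backward from $\sigma$ with $\alpha\equiv1$. By (Q1), the new trajectory has $Q\le0$, and thus $I\le\mu$, on $[T,\sigma]$.

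Suppose instead that $Q>0$ on $J'$. Where $I<\lambda$, we have $\dot X\ge c_0$ by \eqref{eq:before}. Where $I\ge\lambda$, we use the inequality $\mu-I\ge\sqrt{\mu I}\,|Z|$ between the logarithmic and geometric means. With \eqref{eq:Q} and \eqref{eq:before}, it gives
\begin{equation}\label{eq:fast}
\gamma\phi(X)>\beta(\mu-I-h|Z|)\ge c_0|Z|.
\end{equation}
So $X$ can vanish only where $I<\lambda$, and there it is strictly increasing. Hence $X$ has at most one zero in $J'$, at which it passes from negative to positive values. Consequently, $J'\cap\{I<\lambda\}$ is an interval, possibly empty. Its complement in $J'$ consists of at most two intervals, on each of which $Z$ is strictly monotone.

On these two intervals, $|Z|\le\log(\mu/\lambda)\le C$. Since $|e^X-1|\ge C^{-1}\min\{1,\sqrt{\phi(X)}\}$, \eqref{eq:fast} gives $|\dot Z|\ge C^{-1}\sqrt{\gamma|Z|}$. Their lengths are therefore at most $C/\sqrt\gamma$.

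As $J'$ has length at least $2L$, the interval $J'\cap\{I<\lambda\}$ has length at least $L$ for large $\gamma$. The two parts of Lemma \ref{lem:trough} now give
\[
\gamma\,\frac L4\big(1-e^{-c_0L/4}\big)\le\max_{J'}|Z|\le C(1+\kappa\gamma).
\]
This is false if $\kappa$ is small and $\gamma$ is large.
\end{proof}

\subsection{A gap that is uniform in $\gamma$}
\begin{proof}[Proof of Theorem \ref{thm:seasonal}(ii)]
Let $C_1$ be the constant in (Q3). Fix $\eta\in(0,L/2)$ with $e^{5C_1\eta}-1\le\kappa$. Take $\gamma$ so large that Propositions \ref{prop:threshold} and \ref{prop:return} apply and that $\mu_\gamma$ is an interior point of $M$.

\step{1}{Data with $t+\uu\le T$.}
Put $\mu=\mu_\gamma$ and take a trajectory that makes it feasible. By \eqref{eq:coercive}, $|Z(T)|\le C$, and $X(T)\to0$ as $\gamma\to\infty$. Continue this trajectory backward from $T$ with $\alpha\equiv1/2$. If $I\le\mu_\gamma$ on $[T-\eta,T]$, then $\dot X\ge\frac12-g\ge c_0$ there, and so
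\[
Z(T-\eta)\ge-C+\gamma\int_0^\eta\big(1-e^{X(T)-c_0r}\big)\,dr.
\]
The right-hand side is positive for large $\gamma$, a contradiction. The backward trajectory therefore passes through a datum $p_0\in\Omega_{\mu_\gamma}$ at a time in $[T-\eta,T)$. By Lemma \ref{lem:reach}(i), we have $V_T\le\mu_\gamma$ on an open neighborhood $O\subset\Omega_{\mu_\gamma}\cap\{T-2\eta<t<T\}$ of $p_0$.

\step{2}{The same data have $t+\ou\ge T+\eta$.}
By (Q3), $\log(1+(Q_{\mu_\gamma})_+/\gamma)\le C_1\eta$ at $p_0$. After shrinking $O$, we find $\mu'\in M$ with $\mu'<\mu_\gamma$ such that
\[
\log\big(1+(Q_\mu)_+/\gamma\big)\le2C_1\eta\quad\text{on }O,\qquad\text{for all }\mu\in[\mu',\mu_\gamma].
\]
By (Q3) again, for these $\mu$, every trajectory from $O$ has
\[
Q_\mu(T+\eta)\le(e^{5C_1\eta}-1)\gamma\le\kappa\gamma.
\]
Suppose that $V_{T+\eta}(p)<\mu_\gamma$ for some $p\in O$. By Proposition \ref{prop:return}, the threshold $\max\{\mu',V_{T+\eta}(p)\}$ is then feasible, which contradicts the minimality of $\mu_\gamma$. So $V_{T+\eta}\ge\mu_\gamma$ on $O$.

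By \eqref{eq:level}, the threshold $\mu_\gamma$ gives $t+\uu\le T$ and $t+\ou\ge T+\eta$ on $O$. The limit of $\mu_\gamma$ was found in Proposition \ref{prop:threshold}.
\end{proof}

\end{document}
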